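\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ra}{\mathrm{a}}
\newcommand{\rb}{\mathrm{b}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cleq}{\preceq_{\mathrm c}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\CVX}{\mathrm{CVX}_L}
\newcommand{\USC}{\mathrm{USC}_L}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{Step #1.}}}

\begin{document}
\title{Complete Duality for Bid--Ask Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
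\maketitle

\begin{abstract}
Bid--Ask Martingale Optimal Transport (BAMOT) maximizes the price of a claim over all martingales whose marginals lie, in convex order, between given bid and ask marginals. Liang, Nutz, Sheng and Tissot-Daguette proved superhedging duality for upper semicontinuous payoffs and left open the cases of more general payoffs and of dual attainment. We settle both. After a completion of the space of static positions, there is no duality gap for any Borel payoff with a linear lower bound, and a cheapest superhedge exists whenever the value is finite. This holds for all arbitrage-free bid and ask marginals and any number of maturities and assets. For one asset, we also determine exactly when the original dual has no gap for Borel payoffs. Under a minimal relative spread, we obtain an optimal pathwise hedge that consists of integrable convex profiles traded at the quoted prices.
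\end{abstract}

\section{Introduction}

Martingale Optimal Transport (MOT) \cite{BHP} bounds the price of an exotic claim by optimizing over the models that reproduce the prices of vanilla options. Liang, Nutz, Sheng and Tissot-Daguette \cite{LNST} introduced a version, called BAMOT, in which each vanilla has a bid and an ask price. The market is described by a spot price $x_0>0$ and, for each of $N$ maturities, by probability measures $\mu_i^\rb,\mu_i^\ra$ on $\R_+=[0,\infty)$ with mean $x_0$. Our only standing assumption is their no-arbitrage condition
\begin{equation}\label{eq:NA}
\mu_i^\rb\cleq\mu_j^\ra,\qquad 1\le i\le j\le N,
\end{equation}
where $\cleq$ is the convex order.

\subsection{Primal and Dual Formulations}

Let $\cQ$ be the set of laws $\Q$ on $\R_+^N$ under which the canonical process $X$ is a martingale whose marginals satisfy $\mu_i^\rb\cleq\mu_i^\Q\cleq\mu_i^\ra$. The primal value of a payoff $h$ is
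\[
P(h)=\sup_{\Q\in\cQ}\E_\Q[h].
\]
An \emph{ordinary superhedge} of $h$ consists of continuous convex functions $\psi_i^\ra,\psi_i^\rb$ of linear growth and a Borel trading strategy $\Delta$ such that
\begin{equation}\label{eq:ordinary}
\sum_{i=1}^N(\psi_i^\ra-\psi_i^\rb)(x_i)+\sum_{i=1}^{N-1}\Delta_i(x_1,\dots,x_i)(x_{i+1}-x_i)\ge h(x)
\end{equation}
for all $x\in\R_+^N$. The dual value $D(h)$ is the infimum of the cost
\begin{equation}\label{eq:ordinarycost}
\sum_{i=1}^N\big(\mu_i^\ra(\psi_i^\ra)-\mu_i^\rb(\psi_i^\rb)\big)
\end{equation}
over these superhedges. The inequality $P\le D$ is elementary, and the main result of \cite[Theorem~3.4]{LNST} states that
\begin{equation}\label{eq:LNST}
P(h)=D(h)\quad\text{for all upper semicontinuous $h$ of linear growth.}
\end{equation}
More general payoffs and dual attainment are listed as open in \cite[Section~6]{LNST}. Neither extension holds literally. Section~\ref{sec:examples} shows a digital option with $P(h)=1/2$ and $D(h)=3/4$, and a log-normal market in which $D(h)$ is not attained.

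\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, is a complete duality under \eqref{eq:NA} alone. We enlarge the set of static positions and extend the cost by an explicit formula. Superhedging is required on an explicit set of paths that carries every $\Q\in\cQ$. The resulting dual value equals $P(h)$ for every Borel (or upper semianalytic) $h$ with a linear lower bound, and it is attained when finite. The spread may vanish on an arbitrary closed set of strikes, which may differ between maturities. Theorem~\ref{thm:multi} gives the same result for several assets.

We then return to ordinary superhedges. Theorem~\ref{thm:criterion} is a necessary and sufficient condition on the quotes for \eqref{eq:LNST} to extend to all Borel payoffs of linear growth. Up to an exception at the origin, no calibrated model may charge the strikes with zero effective spread. This condition never holds in a frictionless market, so spreads improve the duality theory. Theorem~\ref{thm:attain} shows that a minimal relative spread yields an optimal hedge of the form \eqref{eq:ordinary}, with integrable convex profiles and cost \eqref{eq:ordinarycost}. It applies to the log-normal mixtures calibrated in \cite{LNST}.

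The main new ingredient is the cost \eqref{eq:cost}. It values the net position at the bid and charges the spread on the long leg, which makes it a sum of nonnegative, lower semicontinuous terms. A one-sided integration by parts (Lemma~\ref{lem:ibp}) shows that this cost controls the long leg, the short leg and the calendar spreads separately, although none of them need be integrable.

\subsection{Related Literature}

Dualities with frictions in the static position were obtained by Dolinsky and Soner \cite{DoS} and by Cheridito, Kupper and Tangpi \cite{CKT}, who allow several assets and bid and ask prices for all calls. Like \cite{LNST}, they treat continuous or semicontinuous claims. Augias and Uhe \cite{AU} study linear programs over intervals of convex functions on a compact domain, which corresponds to $N=1$. Bayraktar, Deng, Huang and Norgilas \cite{BDHN} place the friction in the dynamic hedge instead, and prove attainment for continuous claims and compactly supported marginals.

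Without spreads, complete duality for one asset is due to Beiglb\"ock, Nutz and Touzi \cite{BNT} for two marginals and to Nutz, Stebegg and Tan \cite{NST} for finitely many. Pointwise attainment for regular payoffs is studied in \cite{BLO}. At zero spread, Theorem~\ref{thm:main} reduces to a version of \cite[Theorem~5.2]{NST} on $\R_+$. For several assets with given one-dimensional marginals, Lim \cite{Lim} and Che, Lim and Sun \cite{CLS} prove attainment for semicontinuous payoffs and irreducible marginals. Theorem~\ref{thm:multi} needs neither assumption.

Several tools come from this literature. The decomposition into components is due to Beiglb\"ock and Juillet \cite{BJ}. From \cite{BNT,NST} we take the pairing \eqref{eq:pairing}, the compactness of normalized convex functions, and the recovery of a limiting strategy by concavity. We also follow their scheme of combining a closedness result with Choquet's theorem, which goes back to Kellerer \cite{Kel}. Convex envelopes as in Lemma~\ref{lem:embed} appear in \cite{BHP,NST,Ses}.

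\subsection{Notation}

We write $\mu(f)=\int f\dd\mu$ and $c_\mu(K)=\int(x-K)^+\mu(\mathrm dx)$ for $K\in\R$. Let $w(x)=1+\sum_ix_i$. The sets $\mathcal C_L$, $\USC$ and $\CVX$ consist of the functions of linear growth that are continuous, upper semicontinuous (u.s.c.), and continuous and convex, respectively. A \emph{payoff} is an upper semianalytic function $h:\R_+^N\to(-\infty,\infty]$ with $h\ge-Cw$ for some $C$. Recall that Borel functions are upper semianalytic. Trading gains are denoted by $(\Delta\bullet x)_i=\sum_{k<i}\Delta_k(x_1,\dots,x_k)(x_{k+1}-x_k)$. First derivatives are right derivatives unless indicated otherwise, and second derivatives are measures.

\paragraph{Organization}
Section~\ref{sec:setup} defines the completed dual problem, and Section~\ref{sec:duality} proves duality and attainment. Section~\ref{sec:ordinary} treats ordinary superhedges. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. Appendix~\ref{app} contains the technical lemmas.

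\section{A Completion of Bid--Ask MOT}\label{sec:setup}

\subsection{Bid and Ask Envelopes}

As in \cite[Remark~2.3]{LNST}, define probability measures $\beta_i,\alpha_i$ by
\[
c_{\beta_i}=\max_{j\le i}c_{\mu_j^\rb},\qquad c_{\alpha_i}=\text{the largest convex minorant of }\min_{j\ge i}c_{\mu_j^\ra}.
\]
These are the effective bid and ask once options of other maturities are taken into account. Both sequences increase in convex order, and $\mu_i^\rb\cleq\beta_i\cleq\alpha_i\cleq\mu_i^\ra$. The spread and the calendar spread are
\[
s_i=c_{\alpha_i}-c_{\beta_i}\quad(i\le N),\qquad u_i=c_{\alpha_{i+1}}-c_{\beta_i}\ge\max(s_i,s_{i+1})\quad(i<N).
\]
We call $Z_i=\{K\ge0\mid s_i(K)=0\}$ the set of \emph{locked} strikes.

A \emph{gap function} is a function $u=c_\nu-c_\mu$, where $\mu\cleq\nu$ are probability measures on $\R_+$ with mean $x_0$. It is nonnegative and $1$-Lipschitz, it vanishes on $(-\infty,0]$, and $u''=\nu-\mu$. Moreover, $u(K)+K|u'(K)|\to0$ as $K\to\infty$. A \emph{component} of $u$ is a connected component $I=(l,r)$ of $\{u>0\}$. Its \emph{domain} $J$ consists of $I$, of $l$ if $u'(l+)>0$, and of $r$ if $r<\infty$ and $u'(r-)<0$.

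For a gap function $v\le u$ and a component $I$ of $u$, set
\[
\sigma_I^v=(v\one_I)''=v''|_I+v'(l+)\delta_l-v'(r-)\delta_r,
\]
omitting the last term if $r=\infty$. This signed measure is concentrated on $J$, annihilates affine functions, and has call function $v\one_I$. Its boundary atoms are nonnegative, with total mass $-v''(I)$. Since $v=\sum_Iv\one_I$, it follows that
\begin{equation}\label{eq:decomp}
v''=\sum_I\sigma_I^v,\qquad\text{with convergence in total variation.}
\end{equation}
Taking $u=s_i$ and $v=c_{\alpha_i}-c_\mu$, we obtain
\begin{equation}\label{eq:locked}
\mu|_{Z_i}\le\alpha_i|_{Z_i}\qquad\text{whenever }\beta_i\cleq\mu\cleq\alpha_i.
\end{equation}
The choice $v=s_i$ shows that every endpoint belonging to a domain of $s_i$ is an atom of $\alpha_i$.

A \emph{profile} for $u$ is a family $\phi=(\phi_I)$ of convex functions $\phi_I:J\to\R$, one for each component. At an endpoint $e\in J\setminus I$, the function $\phi_I$ may have a jump $j_e=\phi_I(e)-\lim_{I\ni x\to e}\phi_I(x)\in[0,\infty)$. For a gap function $v\le u$, define
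\begin{equation}\label{eq:pairing}
\langle\phi,v\rangle_I=\int_Iv\dd\phi_I''+\sum_{e\in J\setminus I}j_e\,\sigma_I^v(\{e\}),\qquad\langle\phi,v\rangle=\sum_I\langle\phi,v\rangle_I\in[0,\infty].
\end{equation}
The pairing is additive in each argument and ignores affine parts of the $\phi_I$. If $\phi\in\CVX$ is restricted to the domains, the Carr--Madan formula gives
\begin{equation}\label{eq:CM}
\langle\phi,c_\nu-c_\mu\rangle=\nu(\phi)-\mu(\phi).
\end{equation}

If $s\le u$ are gap functions, each component of $s$ lies in a component of $u$, and the same inclusion holds for their domains. Hence a profile for $u$ restricts to a profile for $s$. The restriction does not change $\langle\phi,v\rangle$ for $v\le s$, because an endpoint at which $v$ has nonzero slope on the inner side also belongs to a domain of $s$. We use such restrictions without further comment.

\subsection{Primal (Measure) Problem}

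The marginals of a martingale increase in convex order. Thus a martingale law belongs to $\cQ$ if and only if $\beta_i\cleq\mu_i^\Q\cleq\alpha_i$ for all $i$. For $0\le k\le N$, Strassen's theorem provides
\[
\Q^k\in\cQ\quad\text{with marginals}\quad(\beta_1,\dots,\beta_k,\alpha_{k+1},\dots,\alpha_N).
\]
The set $\cQ$ is closed for the $1$-Wasserstein distance and its marginals are uniformly integrable, so it is compact. Consequently,
\begin{equation}\label{eq:down}
P(f_n)\downarrow P(f)\qquad\text{if }f_n\in\USC\text{ and }f_n\downarrow f\ge0.
\end{equation}
Let $V_i$ be the union of $\{(x,x)\mid u_i(x)=0\}$ and the sets $I\times J$, where $I$ ranges over the components of $u_i$. Define
\[
\Omega=\{x\in\R_+^N\mid(x_i,x_{i+1})\in V_i\text{ for all }i<N\}.
\]
For a profile $\chi$ for $u_i$, let $B_\chi(x,y)=\chi_I(y)-\chi_I(x)-\chi_I'(x)(y-x)\ge0$ on $I\times J$, and $B_\chi=0$ elsewhere. This is the payoff of a delta-hedged calendar spread.

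\begin{lemma}\label{lem:paths}
Let $\Q\in\cQ$ and $i<N$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Q(\Omega)=1$.
\item Every profile $\chi$ for $u_i$ satisfies $\E_\Q[B_\chi(X_i,X_{i+1})]\le\langle\chi,c_{\mu^\Q_{i+1}}-c_{\mu_i^\Q}\rangle$.
\item If $x$ lies in a component $I$ of $u_i$ and $\alpha_{i+1}(G)=1$, then $G\cap J$ contains points $y<x<y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Dual (Portfolio) Problem}

Consider ordinary profiles $\psi_i^\ra,\psi_i^\rb$ and any $\chi_1,\dots,\chi_{N-1}\in\CVX$. Put $\chi_0=\chi_N=0$ and define $g_i$ by
\begin{equation}\label{eq:compat}
g_i+\chi_{i-1}-\chi_i=\psi_i^\ra-\psi_i^\rb.
\end{equation}
The static position then consists of the claims $g_i(x_i)$ and the calendar spreads $\chi_i(x_{i+1})-\chi_i(x_i)$. By \eqref{eq:CM}, its cost at the effective quotes, $\sum_i(\alpha_i(\psi_i^\ra)-\beta_i(\psi_i^\rb))$, equals
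\begin{equation}\label{eq:cost}
\cost(\pi):=\sum_{i\le N}\beta_i(g_i)+\sum_{i<N}\langle\chi_i,c_{\beta_{i+1}}-c_{\beta_i}\rangle+\sum_{i\le N}\langle\psi_i^\ra,s_i\rangle,
\end{equation}
where $\pi=(g,\chi,\psi^\ra,\psi^\rb)$. This expression makes sense for a larger class of positions.

\begin{definition}\label{def:portfolio}
A \emph{generalized portfolio} $\pi=(g,\chi,\psi^\ra,\psi^\rb)$ consists of
\begin{enumerate}[label=(\alph*)]
\item Borel functions $g_i:\R_+\to(-\infty,\infty]$ with an affine lower bound and $\beta_i(g_i)<\infty$, for $i\le N$;
\item profiles $\chi_i$ for $u_i$ with $\langle\chi_i,u_i\rangle<\infty$, for $1\le i<N$, and $\chi_0=\chi_N=0$;
\item profiles $\psi_i^\ra,\psi_i^\rb$ for $s_i$ with $\langle\psi_i^\ra+\psi_i^\rb,s_i\rangle<\infty$, for $i\le N$,
\end{enumerate}
such that \eqref{eq:compat} holds on every domain of $s_i$. Its cost is \eqref{eq:cost}, and its payoff on $\Omega$ is
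\[
S_\pi(x)=\sum_{i\le N}g_i(x_i)+\sum_{i<N}\sum_I\one_I(x_i)\big(\chi_{i,I}(x_{i+1})-\chi_{i,I}(x_i)\big).
\]
\end{definition}

Thus the net position remains a difference of convex functions wherever the spread is positive. We say that $(\pi,\Delta)$ \emph{superhedges} $h$ if $\Delta$ is Borel and $S_\pi+(\Delta\bullet x)_N\ge h$ at every point of $\Omega$. The completed dual problem is
\[
\overline D(h)=\inf\{\cost(\pi)\mid(\pi,\Delta)\text{ superhedges }h\},\qquad\inf\emptyset=\infty.
\]

\begin{lemma}\label{lem:embed}
If $h\ge0$ has an ordinary superhedge of cost $p$, then it has a superhedge $(\pi,\Delta)$ with $\cost(\pi)\le p$ and $g_i\ge0$ for all $i$.
\end{lemma}

\begin{proof}
Put $\psi_i=\psi_i^\ra-\psi_i^\rb$ and $\chi_N=0$. For $i=N,\dots,2$, let $\chi_{i-1}$ be the supremum of the affine minorants of $\psi_i+\chi_i$. We claim that $\chi_i\in\CVX$ and
\[
\sum_{k\le i}\psi_k(x_k)+\chi_i(x_i)+(\Delta\bullet x)_i\ge0\quad\text{on }\R_+^i,\qquad 1\le i\le N.
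\]
This holds for $i=N$. If it holds for some $i\ge2$, then for fixed $x_1,\dots,x_{i-1}$ the function
\[
y\mapsto-\sum_{k<i}\psi_k(x_k)-(\Delta\bullet x)_{i-1}-\Delta_{i-1}(x_1,\dots,x_{i-1})(y-x_{i-1})
\]
is an affine minorant of $\psi_i+\chi_i$. Hence $\chi_{i-1}\in\CVX$, and the choice $y=x_{i-1}$ gives the claim for $i-1$. Now set $\chi_0=0$ and define $g_i$ by \eqref{eq:compat}. Then $g_i\ge0$, by construction for $i\ge2$ and by the claim for $i=1$. Finally, $S_\pi=\sum_i\psi_i(x_i)$ on $\Omega$, and $\cost(\pi)=\sum_i(\alpha_i(\psi_i^\ra)-\beta_i(\psi_i^\rb))\le p$.
\end{proof}

\section{Duality}\label{sec:duality}

We begin with a form of weak duality that records the spread paid relative to a model. It will also supply the a priori bounds.

\begin{lemma}[Weak Duality]\label{lem:weak}
Let $\pi$ be a generalized portfolio, $\Q\in\cQ$ and $c_i=c_{\mu_i^\Q}$. Set
\[
\Lambda(\pi,\Q)=\sum_{i\le N}\big(\langle\psi_i^\ra,c_{\alpha_i}-c_i\rangle+\langle\psi_i^\rb,c_i-c_{\beta_i}\rangle\big)\ge0.
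\]
Then
\begin{equation}\label{eq:weak}
\sum_{i\le N}\mu_i^\Q(g_i)+\sum_{i<N}\langle\chi_i,c_{i+1}-c_i\rangle+\Lambda(\pi,\Q)\le\cost(\pi).
\end{equation}
If $(\pi,\Delta)$ superhedges a payoff $h$, then $\E_\Q[S_\pi+(\Delta\bullet X)_N]+\Lambda(\pi,\Q)\le\cost(\pi)$. In particular, $P(h)\le\overline D(h)$.
\end{lemma}

\begin{proof}
Adding an affine function to $g_i$ and $\psi_i^\ra$, we may assume $g_i\ge0$. Let $v_i=c_i-c_{\beta_i}\le s_i$. By \eqref{eq:decomp}, $\mu_i^\Q=\beta_i+\sum_I\sigma_I^{v_i}$, where $I$ ranges over the components of $s_i$. The negative part of $\sigma_I^{v_i}$ is at most $\beta_i|_I$, so we may integrate $g_i$ term by term. Lemma~\ref{lem:ibp}(ii) and \eqref{eq:compat} give
\[
\mu_i^\Q(g_i)\le\beta_i(g_i)+\langle\psi_i^\ra+\chi_i,v_i\rangle-\langle\psi_i^\rb+\chi_{i-1},v_i\rangle.
\]
All these pairings are finite. Summing over $i$ and using $c_{i+1}-c_i=c_{\beta_{i+1}}-c_{\beta_i}+v_{i+1}-v_i$ yields \eqref{eq:weak}.

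On $\Omega$ we can write
\[
S_\pi+(\Delta\bullet X)_N=\sum_ig_i(X_i)+\sum_iB_{\chi_i}(X_i,X_{i+1})+(\tilde\Delta\bullet X)_N
\]
with a Borel strategy $\tilde\Delta$. The two sums are $\Q$-integrable by \eqref{eq:weak} and Lemma~\ref{lem:paths}(ii). As $h\ge-Cw$, the last term has an integrable negative part, and therefore mean zero \cite[Theorem~2]{JS}. The second assertion now follows from Lemma~\ref{lem:paths}(ii) and \eqref{eq:weak}.
\end{proof}

\subsection{Single Asset}

\begin{theorem}[Complete Duality]\label{thm:main}
For every payoff $h$, we have $P(h)=\overline D(h)$. If this value is finite, there is a superhedge $(\pi,\Delta)$ of $h$ with $\cost(\pi)=P(h)$.
\end{theorem}

For Borel sets $G_1,\dots,G_N\subseteq\R_+$, let $\Omega_i^G$ be the set of all $x\in G_1\times\dots\times G_i$ with $(x_k,x_{k+1})\in V_k$ for $k<i$.

\begin{proof}
Adding a multiple of $w$, we may assume $h\ge0$. For any $f:\R_+^N\to[0,\infty]$, let $D_+(f)\ge0$ be the infimum of the cost over the superhedges of $f$ with all $g_i\ge0$. Steps 1--3 prove the following closedness property.
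\begin{quote}
(C) If $0\le h_n\uparrow h_\infty$ and $p:=\lim_nD_+(h_n)<\infty$, then $h_\infty$ has a superhedge with all $g_i\ge0$ and cost at most $p$.
\end{quote}
Choose superhedges $(\pi^n,\Delta^n)$ of $h_n$ with $g_i^n\ge0$ and cost at most $p+1/n$.

\step{1} We construct the static part of the limit. All terms in \eqref{eq:weak} are nonnegative for $\pi^n$. Applying it with $\Q^0,\dots,\Q^N$ shows that
\[
\beta_i(g_i^n),\qquad\langle\chi_i^n,u_i\rangle,\qquad\langle\psi_i^{\ra,n},s_i\rangle,\qquad\langle\psi_i^{\rb,n},s_i\rangle
\]
are bounded by $p+1$. We are free to add affine functions to the pieces of $\chi_i^n$ and $\psi_i^{\rb,n}$, since this can be compensated in $\Delta^n$ and $\psi^{\ra,n}$ without changing $g^n$ or the cost. By Lemma~\ref{lem:compact}, we may therefore assume that $\chi_i^n$ and $\psi_i^{\rb,n}$ converge pointwise on each domain, and that $\psi_{i,I}^{\ra,n}-A^n_{i,I}$ does so for suitable affine functions $A^n_{i,I}$.

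Fix a component $I$ of $s_i$ and write $A^n=A^n_{i,I}$. By \eqref{eq:compat}, $g_i^n-A^n$ converges locally uniformly on $I$. We have $\beta_i(I)>0$, since otherwise $s_i$ would be convex and positive on $I$ with limit zero at both ends. Pick $a'<a<b<b'$ in $I$ with $\beta_i([a,b])>0$. As $g_i^n\ge0$, the sequences $A^n(a')$ and $A^n(b')$ are bounded below. As $\beta_i(g_i^n)\le p+1$, the sequence $\min_{[a,b]}A^n$ is bounded above. Hence the coefficients of $A^n$ are bounded. Along a diagonal subsequence, $\psi_i^{\ra,n}$ and $g_i^n$ thus converge pointwise on every domain of $s_i$.

Any sequence of nonnegative random variables has forward convex combinations that converge a.s.\ in $[0,\infty]$ \cite[Lemma~A1.1]{DS}. Passing to such combinations of $(\pi^n,\Delta^n)$ preserves the limits above, the cost bound, and the superhedging of $h_n$. So we may also assume that $g_i^n$ converges $\beta_i$-a.s.\ for each $i$. Set $g_i=\limsup_ng_i^n$, and let $\chi_i,\psi_i^\ra,\psi_i^\rb$ be the limiting profiles. By Fatou's lemma and Lemma~\ref{lem:compact}, they form a generalized portfolio $\pi$ with
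\[
\cost(\pi)\le p\qquad\text{and}\qquad\limsup_nS_{\pi^n}\le S_\pi\ \text{ on }\Omega.
\]

\step{2} We remove the paths on which $S_\pi$ is infinite. Define
\[
G_N=\{g_N<\infty\},\qquad G_i=\{g_i<\infty\}\cap\big(\{u_i>0\}\cup G_{i+1}\big)\quad(i<N).
\]
By \eqref{eq:weak}, Lemma~\ref{lem:paths}(i) and backward induction, $X_i\in G_i$ a.s.\ under every $\Q\in\cQ$. In particular, $\alpha_i(G_i)=\beta_i(G_i)=1$. The set $G_i$ contains every component of $s_i$. It also contains the endpoints in their domains, as these are atoms of $\alpha_i$. We may thus redefine $g_i=\infty$ outside $G_i$ without affecting \eqref{eq:compat} or the cost. It then suffices to superhedge on $\Omega_N^G$, where $S_\pi$ is finite.

Let $i<N$ and $x\in\Omega_i^G$. If $u_i(x_i)=0$, then $(x,x_i)\in\Omega_{i+1}^G$, and we may set $\Delta_i^n(x)=0$. Otherwise, Lemma~\ref{lem:paths}(iii) provides
\begin{equation}\label{eq:twosided}
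y<x_i<y'\quad\text{with}\quad(x,y),\,(x,y')\in\Omega_{i+1}^G.
\end{equation}

\step{3} We construct the dynamic part. Write $M_i^n(x)=(\Delta^n\bullet x)_i$, so that
\begin{equation}\label{eq:gains}
M_{i+1}^n(x,y)=M_i^n(x)+\Delta_i^n(x)(y-x_i).
\end{equation}
First, $\inf_nM_i^n(x)>-\infty$ for all $x\in\Omega_i^G$. For $i=N$, this follows from $M_N^n\ge-S_{\pi^n}$. It passes from $i+1$ to $i$ because, by Step~2, $M_i^n(x)$ is a fixed convex combination of values of $M_{i+1}^n$ on $\Omega_{i+1}^G$.

Second, $M_i^n(x)$ and $\Delta_i^n(x)$ are bounded in $n$ for all $x\in\Omega_i^G$. Indeed, $M_1^n=0$. If $M_i^n(x)$ is bounded, then \eqref{eq:gains} and the lower bounds at the two points in \eqref{eq:twosided} bound $\Delta_i^n(x)$ from both sides. This in turn bounds $M_{i+1}^n(x,z)$ for each $z$.

For $x\in\Omega_i^G$, the function $t\mapsto\liminf_n(M_i^n(x)+t\Delta_i^n(x))$ is therefore finite and concave on $\R$. Let $\Delta_i(x)$ be its right derivative at $0$, and set $\Delta_i=0$ outside $\Omega_i^G$. Then $\Delta$ is Borel, and concavity gives
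\[
\liminf_nM_{i+1}^n\le\liminf_nM_i^n+\Delta_i\,(x_{i+1}-x_i).
\]
On $\Omega_N^G$ we conclude that $h_\infty\le\limsup_nS_{\pi^n}+\liminf_nM_N^n\le S_\pi+(\Delta\bullet x)_N$. This proves (C).

\step{4} Let $\mathcal U$ be the set of bounded nonnegative u.s.c.\ functions. Lemmas~\ref{lem:embed} and~\ref{lem:weak} and \eqref{eq:LNST} show that $D_+=P$ on $\mathcal U$. The monotone functional $D_+$ is continuous along all increasing sequences by (C), and along decreasing sequences in $\mathcal U$ by \eqref{eq:down}. Choquet's capacitability theorem \cite[Proposition~2.11]{Kel} states that the value of such a functional at an upper semianalytic $h\ge0$ is the supremum of its values at the minorants of $h$ in $\mathcal U$. Hence
\[
P(h)\le\overline D(h)\le D_+(h)=\sup\{P(f)\mid f\in\mathcal U,\ f\le h\}\le P(h).
\]
Attainment follows from (C) with $h_n=h$.
\end{proof}

Together with Lemma~\ref{lem:weak}, the theorem extends to all payoffs the contact property found for digital options in \cite[Section~5.1]{LNST}.

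\begin{corollary}
Let $P(h)<\infty$ and let $(\pi,\Delta)$ be an optimal superhedge. Every primal optimizer $\Q$ satisfies $S_\pi+(\Delta\bullet X)_N=h$ a.s.\ and $\Lambda(\pi,\Q)=0$. In particular, on each component of $s_i$, its call prices equal $c_{\alpha_i}$ on the support of $(\psi_i^\ra)''$ and $c_{\beta_i}$ on the support of $(\psi_i^\rb)''$.
\end{corollary}

\subsection{Multiple Assets}

Consider $d$ assets, each with its own bid and ask marginals satisfying \eqref{eq:NA}. A superscript $k$ refers to asset $k$. In this subsection, $\cQ$ is the set of martingale laws on $(\R_+^d)^N$ under which each asset is calibrated to its quotes. It contains the products of calibrated laws and is compact as before. Payoffs are defined with $w=1+\sum_{i,k}x_i^k$. A portfolio is a tuple $\pi=(\pi^1,\dots,\pi^d)$ of generalized portfolios, whose costs and payoffs are added. The strategy $\Delta_i$ is $\R^d$-valued and depends on the past of all assets. Superhedging is required on $\Omega^1\times\dots\times\Omega^d$. Ordinary superhedges and $D$ are defined in the same additive way.

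\begin{theorem}[Complete Duality, $d\ge1$]\label{thm:multi}
For every payoff $h$ on $(\R_+^d)^N$, we have $P(h)=\overline D(h)$, and the dual value is attained if it is finite.
\end{theorem}

\begin{proof}
Weak duality follows by summing \eqref{eq:weak} over the assets. We check the three remaining inputs of Step~4 above.

\step{1} We have $P=D$ on $\mathcal U$. This is of the type proved in \cite{CKT}; we use the Hahn--Banach argument of \cite[Theorem~3.2]{LNST} on the path space. The functional $D$ is finite and sublinear on $\mathcal C_L$. Given $f\in\mathcal C_L$, there is a linear functional $\ell\le D$ with $\ell(f)=D(f)$. It is positive, and $\ell(1)=1$. Let $f_n\downarrow0$ in $\mathcal C_L$, $\varepsilon>0$ and $R\ge1$. Dini's theorem on $[0,2R]^{Nd}$ gives $f_n\le\varepsilon+C\sum_{i,k}(x_i^k-R)^+$ for large $n$, with $C$ independent of $\varepsilon$ and $R$. Hence $\ell(f_n)\to0$, and $\ell=\E_\Q$ for a probability measure $\Q$ by the Daniell--Stone theorem. Testing $\ell\le D$ with gains of bounded continuous strategies and with $\pm\phi(x_i^k)$, $\phi\in\CVX$, shows that $\Q\in\cQ$. Thus $P=D$ on $\mathcal C_L$, and on $\mathcal U$ by \eqref{eq:down}.

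\step{2} Lemma~\ref{lem:embed} remains true. Define $\chi_i^k$ for each asset as in its proof. An affine minorant of a sum $\sum_kf^k(y^k)$ is a sum of affine minorants of the $f^k$. The same induction therefore yields $\sum_k(\psi_1^k+\chi_1^k)(x_1^k)\ge0$ for all $x_1\in\R_+^d$. After moving cash between the $\psi_1^k$, each summand is nonnegative.

\step{3} Property (C) remains true. Each $\cost(\pi^{k,n})$ is nonnegative, hence bounded, so Steps~1 and~2 of the previous proof apply to each asset. Let $x\in\prod_k\Omega_i^{G^k}$. Its successors in $\prod_k\Omega_{i+1}^{G^k}$ include the vertices of a box that has $x_i$ in its relative interior. The box is degenerate exactly in the coordinates with $u_i^k(x_i^k)=0$, where we set $\Delta_i^{k,n}(x)=0$. Using these vertices in place of $y,y'$, the two inductions in Step~3 of that proof show that $M_i^n(x)$ and $\Delta_i^n(x)$ are bounded. The function $t\mapsto\liminf_n(M_i^n(x)+t\cdot\Delta_i^n(x))$ is then finite and concave on $\R^d$, and Borel in $x$. Its superdifferential at $0$ has a Borel selection $\Delta_i(x)$ \cite[Theorem~14.56 and Corollary~14.6]{RW}, and we conclude as before.
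\end{proof}

\section{Duality with Ordinary Superhedges}\label{sec:ordinary}

We return to one asset and ask when the completion can be avoided.

\subsection{Absence of a Duality Gap}

\begin{theorem}\label{thm:criterion}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $P(h)=D(h)$ for every payoff $h$ of linear growth.
\item $P(\one_A)=D(\one_A)$ for every Borel set $A\subseteq\R_+^N$.
\item $\alpha_i(Z_i)=0$ for all $i<N$, and $\alpha_N(Z_N\setminus\{0\})=\beta_N(\{0\})=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Steps 1--2 show that (iii) implies (i), and Steps 3--4 that (ii) implies (iii).

\step{1} Assume (iii). We may suppose $0\le h\le Cw$. Let $(\pi,\Delta)$ be an optimal superhedge from Theorem~\ref{thm:main}. Put $O_i=\R_+\setminus Z_i$. If $\alpha_N(\{0\})>0$, then $s_N'(0+)>0$, so $0$ belongs to a domain of $s_N$. In that case we add $0$ to $O_N$, lower $\psi_N^\rb(0)$ to $\psi_N^\rb(0+)$, and raise $g_N(0)$ by the same amount. The cost is unchanged because $\beta_N(\{0\})=0$.

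Each $O_i$ is open in $\R_+$. As $u_k>0$ on $O_k$ and on $O_{k+1}\setminus\{0\}$, the set $\Omega_i^O$ is open in $\R_+^i$. It has full measure under every $\Q\in\cQ$, by \eqref{eq:locked} and Lemma~\ref{lem:paths}(i). On $\Omega_N^O$, \eqref{eq:compat} gives $S_\pi=\sum_i(\psi_i^\ra-\psi_i^\rb)(x_i)$, which is u.s.c.\ and locally bounded.

We claim that $\Delta_i$ is locally bounded on $\Omega_i^O$. Given $x\in\Omega_i^O$, Lemma~\ref{lem:paths}(iii) and openness provide $y<x_i<y'$ such that $(\tilde x,y),(\tilde x,y')\in\Omega_{i+1}^O$ for all $\tilde x$ near $x$. Starting from $(\Delta\bullet x)_N\ge-S_\pi$ and taking convex combinations, backward induction shows that $(\Delta\bullet x)_i$ is locally bounded below on $\Omega_i^O$. If $(\Delta\bullet x)_i$ is locally bounded, the lower bounds near $(x,y)$ and $(x,y')$ show that $\Delta_i$ is locally bounded, and hence so is $(\Delta\bullet x)_{i+1}$. The claim follows by forward induction.

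\step{2} Fix $\varepsilon>0$. We choose continuous functions $\eta_k:\R_+^k\to[0,1]$ with compact support in $\Omega_k^O$, successively for $k=1,\dots,N$. Given the earlier ones, set $C_k=C+\sum_{i<k}\sup|\eta_i\Delta_i|<\infty$. By \eqref{eq:down}, we can choose $\eta_k$ with $C_kP((1-\eta_k)w)\le\varepsilon/N$. Then
\[
\rho:=\sum_kC_k(1-\eta_k)w\in\mathcal C_L\qquad\text{satisfies}\qquad P(\rho)\le\varepsilon.
\]
Let $\zeta_i=\eta_1\cdots\eta_i$, $\tilde\Delta_i=\zeta_i\Delta_i$, $F=S_\pi+(\Delta\bullet x)_N$ and $f=\zeta_NS_\pi$, where a product is zero wherever the cutoff vanishes. Then $f$ is bounded and u.s.c., and $\tilde\Delta$ is bounded. Since $0\le\zeta_i-\zeta_N\le\eta_i\sum_{k>i}(1-\eta_k)$ and $|x_{i+1}-x_i|\le w$, we have on all of $\R_+^N$
\[
|\zeta_NF-f-(\tilde\Delta\bullet x)_N|\le\rho\qquad\text{and}\qquad h\le\zeta_NF+\rho.
\]
As $F\ge0$ on $\Omega$, the first inequality and Lemma~\ref{lem:weak} give $P(f)\le P(h)+\varepsilon$. The two together give $h\le f+2\rho+(\tilde\Delta\bullet x)_N$. By \eqref{eq:LNST},
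\[
D(h)\le D(f+2\rho)=P(f+2\rho)\le P(h)+3\varepsilon,
\]
which proves (i).

\step{3} We show that every nonempty Borel set $A\subseteq\R_+$, with closure $\bar A$, satisfies
\begin{equation}\label{eq:closure}
D(\one_A(x_i))\ge\alpha_i(\bar A).
\end{equation}
Given $\varepsilon>0$, choose a Borel map $T:\R_+\to\R_+$ with $|T(x)-x|\le\varepsilon$ and $T(\bar A)\subseteq A$. Under $\Q^0$, define
\[
Y_k=\E[T(X_i)\mid X_1,\dots,X_k]\quad(k\le i),\qquad Y_k=T(X_i)X_k/X_i\quad(k>i),
\]
with $0/0=1$. Then $Y$ is a nonnegative martingale with $\E|Y_k-X_k|\le\varepsilon$. Evaluating an ordinary superhedge of $\one_A(x_i)$ along $Y$ gives $\alpha_i(\bar A)\le\sum_k\E[(\psi_k^\ra-\psi_k^\rb)(Y_k)]$. As $\varepsilon\to0$, the right-hand side tends to $\sum_k\alpha_k(\psi_k^\ra-\psi_k^\rb)$, which is at most the cost \eqref{eq:ordinarycost}.

\step{4} Assume (ii), and let $z\in Z_i$ and $\beta_i\cleq\mu\cleq\alpha_i$. The function $c_\mu-c_{\beta_i}$ is minimal at $z$. Comparing one-sided derivatives gives $\mu((z,\infty))\le\beta_i((z,\infty))$ and $\mu([0,z))\le\beta_i([0,z))$. For $z>0$, (ii) and \eqref{eq:closure} now yield
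\[
1+\alpha_i(\{z\})=\alpha_i([z,\infty))+\alpha_i([0,z])\le\beta_i((z,\infty))+\beta_i([0,z))\le1.
\]
For $z=0$, they yield $1\le\beta_i((0,\infty))$. Hence $\beta_i(\{0\})=0$, and $\alpha_i$ has no atom in $Z_i\setminus\{0\}$. By \eqref{eq:locked}, a countable dense subset $A$ of $Z_i\setminus\{0\}$ then has $P(\one_A(x_i))=0$. Thus (ii) and \eqref{eq:closure} give $\alpha_i(Z_i\setminus\{0\})=0$.

Finally, let $i<N$ and $h=\one_{\{x_i=0<x_N\}}$, so that $P(h)=0$. The left-hand side of \eqref{eq:ordinary} is continuous in $x_N$. Every ordinary superhedge of $h$ therefore superhedges $\one_{\{0\}}(x_i)$, and $\alpha_i(\{0\})\le D(h)=0$.
\end{proof}

\subsection{Attainment at the Quoted Prices}

Let $o_\mu(K)=c_\mu(K)-(x_0-K)^+$ be the price of the out-of-the-money option with strike $K$.

\begin{theorem}\label{thm:attain}
Suppose that $\mu_j^\ra(\{0\})=0$ and $o_{\mu_j^\ra}>0$ on $(0,\infty)$ for all $j$, and that for some $\delta>0$,
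\begin{equation}\label{eq:relative}
o_{\mu_i^\rb}\le(1-\delta)\,o_{\mu_j^\ra},\qquad1\le i\le j\le N.
\end{equation}
Then the conditions of Theorem~\ref{thm:criterion} hold. Moreover, for every payoff $h$ with $P(h)<\infty$, there are convex functions $\psi_i^\ra\in L^1(\mu_i^\ra)$ and $\psi_i^\rb\in L^1(\mu_i^\rb)$ from $(0,\infty)$ to $\R$ and a Borel strategy $\Delta$ such that \eqref{eq:ordinary} holds for all $x\in(0,\infty)^N$ and the cost \eqref{eq:ordinarycost} equals $P(h)$.
\end{theorem}

\begin{proof}
Each marginal $\mu$ that appears below is dominated in convex order by an ask marginal, so $\mu(\{0\})=0$. For convex $\phi$ on $(0,\infty)$, we thus have
\begin{equation}\label{eq:CM2}
\mu(\phi)=\phi(x_0)+\int_{(0,\infty)}o_\mu\dd\phi''.
\end{equation}

\step{1} Let $m_i=\min_{j\ge i}c_{\mu_j^\ra}$. The envelope $c_{\alpha_i}$ is affine on each connected component $(K^-,K^+)$ of $\{c_{\alpha_i}<m_i\}$. If $K^+=\infty$, it vanishes there, so $m_i(K^-)=0$. If $K^-=0$ and $K^+<\infty$, its slope is $-1$, so $m_i(K^+)=x_0-K^+$. Both contradict $o_{\mu_j^\ra}>0$. Hence $0<K^-<K^+<\infty$.

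By \eqref{eq:relative}, $s_i\ge\delta o_{\alpha_i}>0$ at all positive strikes where $c_{\alpha_i}=m_i$. On each $[K^-,K^+]$, the function $s_i$ is concave, hence bounded away from zero. Also $o_{\alpha_i}$ is affine there, except on the one interval that may contain $x_0$ in its interior. It follows that $s_i>0$ and $o_{\alpha_i}\le Cs_i$ on $(0,\infty)$ for some $C$. In particular, condition (iii) of Theorem~\ref{thm:criterion} holds, and $(0,\infty)$ is the only domain of each $s_i$ and $u_i$.

\step{2} Let $(\pi,\Delta)$ be optimal in Theorem~\ref{thm:main}. By Step~1 and \eqref{eq:CM2}, the functions $\psi_i^\ra,\psi_i^\rb,\chi_{i-1},\chi_i$ are integrable under $\alpha_i$ and $\beta_i$. Hence \eqref{eq:ordinary} holds on $(0,\infty)^N$, and
\[
P(h)=\cost(\pi)=\sum_i\big(\alpha_i(\psi_i^\ra)-\beta_i(\psi_i^\rb)\big).
\]
It remains to pass from the envelopes to the quotes. Replace $\psi_i^\ra$ by its chord on each $[K^-,K^+]$. This gives a larger convex function with the same $\alpha_i$-integral, whose second derivative is carried by $\bigcup_{j\ge i}\{c_{\alpha_i}=c_{\mu_j^\ra}\}$. Splitting this measure and using \eqref{eq:CM2}, we write the function as $\sum_{j\ge i}\phi_j$ with $\phi_j$ convex and $\mu_j^\ra(\phi_j)=\alpha_i(\phi_j)$. Likewise, $\psi_i^\rb=\sum_{j\le i}\tilde\phi_j$ with $\tilde\phi_j$ convex and $\mu_j^\rb(\tilde\phi_j)=\beta_i(\tilde\phi_j)$. Now buy $\phi_j$ and sell $\tilde\phi_j$ at maturity $j$ instead of $i$. The total cost at the quotes is $P(h)$. After adjusting $\Delta$, superhedging is preserved, since convex $\phi$ satisfy $\phi(x_k)\le\phi(x_m)-\phi'(x_k)(x_m-x_k)$ for $k\le m$.
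\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Digital Option at a Locked Strike}

Let $N=1$, $\mu^\rb=\frac12(\delta_1+\delta_3)$ and $\mu^\ra=\frac14(\delta_0+2\delta_2+\delta_4)$. The strike $2$ is locked, and the domains of $s_1$ are $[0,2]$ and $[2,4]$. Comparing slopes of call prices at $2$ shows that each calibrated $\mu$ satisfies $\mu((2,\infty))\le\frac12$ and $\mu([2,\infty))\le\frac34$, with equality for $\mu^\rb$ and $\mu^\ra$, respectively. For $h=\one_{(2,\infty)}$, continuity of ordinary profiles and \eqref{eq:LNST} give
\[
P(h)=\tfrac12<\tfrac34=D(\one_{[2,\infty)})=D(h).
\]
An optimal generalized portfolio is $g_1=h$, with $\psi^\ra=\psi^\rb=0$ on $[0,2]$ and $\psi^\ra=1$, $\psi^\rb=\one_{\{2\}}$ on $[2,4]$. Its cost is $\mu^\rb(h)=\frac12$.

If $\mu^\ra$ is instead uniform on $[0,4]$, the strike $2$ is still locked, but $Z_1=\{0,2\}\cup[4,\infty)$ is $\mu^\ra$-null. By Theorem~\ref{thm:criterion}, no Borel payoff of linear growth has a duality gap.

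\subsection{Log-Normal Mixtures}

Suppose that the ask marginals are finite log-normal mixtures that increase in convex order, and that each bid marginal is obtained by strictly lowering all component volatilities. This includes the SPX calibration in \cite[Table~1]{LNST}. The ratio $o_{\mu_i^\rb}/o_{\mu_i^\ra}$ is continuous and less than one on $(0,\infty)$, and it tends to zero at both ends. Hence \eqref{eq:relative} holds, and Theorem~\ref{thm:attain} provides an optimal pathwise hedge for every payoff of finite value.

Even here, the profiles cannot always be taken in $\CVX$. For $N=1$ and $h=\one_{\{0\}}$, we have $P(h)=D(h)=0$, while every ordinary superhedge costs at least $\mu^\ra(\psi^\ra-\psi^\rb)>0$.

\section{Conclusion}\label{sec:conclusion}

BAMOT admits a complete duality theory under the no-arbitrage condition alone, for any number of maturities and assets. For one asset, the locked strikes decide whether the completion changes the dual value, and a minimal relative spread yields optimal hedges made of integrable convex profiles. We do not know the weakest condition on the spreads under which such integrable optimizers exist.

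\appendix
\section{Technical Results and Proofs}\label{app}

In the first two lemmas, $v\le u$ are gap functions, $I=(l,r)$ is a component of $u$ with domain $J$, and $\sigma=\sigma_I^v$. An endpoint of $I$ that is not in $J$, possibly $\infty$, is called \emph{open}.

\begin{lemma}\label{lem:ibp}
Let $\phi,\tilde\phi:J\to\R$ be convex.
\begin{enumerate}[label=(\roman*)]
\item If $\phi$ is affine near each open endpoint, then $\sigma(\phi)=\langle\phi,v\rangle_I$.
\item If $g=\phi-\tilde\phi\ge0$, $\sigma^-(g)<\infty$ and $\langle\phi+\tilde\phi,v\rangle_I<\infty$, then $\sigma(g)\le\langle\phi,v\rangle_I-\langle\tilde\phi,v\rangle_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), put $\tilde\phi=0$ and $g=\phi$. Let $W=gv'-g'v$. For $L<R$ in $I$, outside the countable set of kinks of $\phi,\tilde\phi,v$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int_{(L,R)}g\dd\sigma=\int_{(L,R)}v\dd g''+W(R)-W(L).
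\end{equation}
As $L\downarrow l$ and $R\uparrow r$, both integrals converge to the integrals over $I$, possibly with value $+\infty$.

Suppose $r\in J$. Then $v(R)\le r-R$. Moreover, $(r-R)\phi'(R)\to0$, because $\phi'$ is nondecreasing and $(r-R)\phi'(R)\le\phi(r-)-\phi(R)$. The same holds for $\tilde\phi$. Thus $W(R)\to-g(r-)\sigma(\{r\})$. Adding $g(r)\sigma(\{r\})$ to both sides of \eqref{eq:ibp} produces the jump terms at $r$ in \eqref{eq:pairing}. The case $l\in J$ is symmetric.

Suppose $r$ is open. In case (i), $W(R)\to0$, since $g$ is affine near $r$ and $v(R)+(1+R)|v'(R)|\to0$. In case (ii), we may assume $g\ge1$, as $\sigma$ has total mass zero. The function $v/g$ is nonnegative and locally Lipschitz on $I$, tends to zero at $r$, and has derivative $W/g^2$ a.e. It cannot be strictly increasing near $r$, so $W(R)\le0$ along a sequence of admissible $R\uparrow r$. Similarly, if $l$ is open, then $W(L)\to0$ in case (i), and $W(L)\ge0$ along a sequence $L\downarrow l$ in case (ii). Passing to the limit in \eqref{eq:ibp} proves both claims.
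\end{proof}

We will use the following truncation. Let $J_m\uparrow J$ be compact intervals that contain $J\setminus I$. For convex $\phi:J\to\R$, let $\phi^{[m]}$ equal $\phi$ on $J_m$ and continue it along tangent lines on $J\setminus J_m$. By Lemma~\ref{lem:ibp}(i) and monotone convergence,
\begin{equation}\label{eq:trunc}
\sigma(\phi^{[m]})=\langle\phi^{[m]},v\rangle_I\uparrow\langle\phi,v\rangle_I.
\end{equation}

\begin{lemma}\label{lem:compact}
Let $\phi^n$ be profiles for $u$.
\begin{enumerate}[label=(\roman*)]
\item If $\sup_n\langle\phi^n,u\rangle<\infty$, then after subtracting affine functions from the pieces, a subsequence converges to a profile, pointwise on each domain and locally uniformly on each component.
\item If $\phi^n$ converges to a profile $\phi$ pointwise on each domain, then $\langle\phi,v\rangle\le\liminf_n\langle\phi^n,v\rangle$.
\end{enumerate}
\end{lemma}

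\begin{proof}
(i) Fix $a\in I$ and normalize $\phi_I^n(a)=(\phi_I^n)'(a)=0$. For $y\in J$, the value $\phi_I^n(y)$ is the integral of $|y-K|$ against $(\phi_I^n)''$ between $a$ and $y$, plus the jump if $y$ is an endpoint. On this range $|y-K|\le C_yu(K)$, because $u>0$ on $I$ and $u$ has nonzero slope at the endpoints in $J$. Hence $0\le\phi_I^n(y)\le C_y'\langle\phi^n,u\rangle$. Pointwise bounded convex functions have a subsequence that converges locally uniformly on $I$ and at the endpoints in $J$. A diagonal argument over the components concludes.

(ii) Choose the endpoints of $J_m$ that lie in $I$ among the differentiability points of $\phi_I$. For fixed $m$, we then have $(\phi_I^n)^{[m]}\to\phi_I^{[m]}$ pointwise on $J$, with a uniform linear bound. Dominated convergence and \eqref{eq:trunc} give $\sigma(\phi_I^{[m]})\le\liminf_n\langle\phi^n,v\rangle_I$. Let $m\to\infty$ and sum over $I$ using Fatou's lemma.
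\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
The argument for (i) follows \cite{BJ,BNT}. Write $(X,Y)=(X_i,X_{i+1})$, $u=u_i$ and $v=c_{\mu_{i+1}^\Q}-c_{\mu_i^\Q}\le u$.

(i) The variable $\ell_K=(Y-K)^+-(X-K)^+-\one_{\{X>K\}}(Y-X)$ is nonnegative with mean $v(K)$. The same is true with $\{X\ge K\}$ in place of $\{X>K\}$. If $u(K)=0$, it follows that a.s.\ $X\le K$ implies $Y\le K$ and $X\ge K$ implies $Y\ge K$. Apply this to a countable dense subset of $\{u=0\}$ that contains all finite endpoints of components. We obtain that a.s.\ $Y=X$ on $\{u(X)=0\}$ and $Y\in\bar I$ on $\{X\in I\}$. Consequently, $\E_\Q[\ell_K\one_{\{X\in I\}}]=v(K)\one_I(K)$ for all $K$. Since call functions determine measures,
\begin{equation}\label{eq:sigma}
\sigma_I^v=\Q(X\in I,\,Y\in\cdot\,)-\Q(X\in I,\,X\in\cdot\,).
\end{equation}
This measure is concentrated on $J$, so $Y\in J$ a.s.\ on $\{X\in I\}$.

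(ii) Conditioning on $X$ and using \eqref{eq:sigma} and \eqref{eq:trunc}, we find
\[
\E_\Q\big[B_{\chi^{[m]}}(X,Y)\one_{\{X\in I\}}\big]=\sigma_I^v(\chi_I^{[m]})\le\langle\chi,v\rangle_I.
\]
Let $m\to\infty$, apply Fatou's lemma, and sum over $I$.

(iii) For $\Q=\Q^i$ we have $v=u$, and \eqref{eq:sigma} shows that $\sigma_I^u\le\alpha_{i+1}|_J$. Moreover,
\[
\int(y-x)^+\sigma_I^u(\mathrm dy)=\int(x-y)^+\sigma_I^u(\mathrm dy)=u(x)>0.
\]
Hence $\alpha_{i+1}$ charges $J$ on both sides of $x$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AU} V.~Augias and L.~Uhe. The economics of convex function intervals. arXiv:2510.20907, 2025.

\bibitem{BDHN} E.~Bayraktar, S.~Deng, D.~Huang, and D.~Norgilas. Price-impact martingale optimal transport. arXiv:2611.17247, 2026.

\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere, and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.}, 17:477--501, 2013.

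\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.}, 44:42--106, 2016.

\bibitem{BLO} M.~Beiglb\"ock, T.~Lim, and J.~Ob{\l}\'oj. Dual attainment for the martingale transport problem. \emph{Bernoulli}, 25:1640--1658, 2019.

\bibitem{BNT} M.~Beiglb\"ock, M.~Nutz, and N.~Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.}, 45:3038--3074, 2017.

\bibitem{CLS} C.~Che, T.~Lim, and Y.~Sun. Dual attainment in multi-period multi-asset martingale optimal transport and its computation. arXiv:2602.02996, 2026.

\bibitem{CKT} P.~Cheridito, M.~Kupper, and L.~Tangpi. Duality formulas for robust pricing and hedging in discrete time. \emph{SIAM J. Financial Math.}, 8:738--765, 2017.

\bibitem{DS} F.~Delbaen and W.~Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}, 300:463--520, 1994.

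\bibitem{DoS} Y.~Dolinsky and H.~M. Soner. Robust hedging with proportional transaction costs. \emph{Finance Stoch.}, 18:327--347, 2014.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. Local martingales and the fundamental asset pricing theorems in the discrete-time case. \emph{Finance Stoch.}, 2:259--273, 1998.

\bibitem{Kel} H.~G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete}, 67:399--432, 1984.

\bibitem{LNST} B.~Liang, M.~Nutz, S.~Sheng, and V.~Tissot-Daguette. Bid--ask martingale optimal transport. arXiv:2603.24605, 2026.

\bibitem{Lim} T.~Lim. Replication of financial derivatives under extreme market models given marginals. arXiv:2307.00807, 2023.

\bibitem{NST} M.~Nutz, F.~Stebegg, and X.~Tan. Multiperiod martingale transport. \emph{Stochastic Process. Appl.}, 130:1568--1615, 2020.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

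\bibitem{Ses} J.~Sester. A multi-marginal c-convex duality theorem for martingale optimal transport. arXiv:2305.03344, 2023.
\end{thebibliography}

\end{document}
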